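\documentclass[runningheads]{llncs}
\usepackage{amsfonts, amssymb, amsmath}

\DeclareMathOperator\conv{conv}
\DeclareMathOperator\dist{dist}

\begin{document}

\title{The optimal barrier parameter of convex cones can fail to be additive by a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-additivity of the optimal barrier parameter of cones}
\institute{}
\maketitle

\begin{abstract}
Interior-point methods handle a product of cones by adding barriers on the factors. We show that this can be suboptimal even if every summand is optimal, and that the loss can be proportional to the parameter. Let $\nu_{opt}(K)$ be the infimum of the parameters of logarithmically homogeneous self-concordant barriers on $K$. We construct regular convex cones with arbitrarily large $\nu_{opt}(K)$ such that $\nu_{opt}(K \times K) \leq (2-\varepsilon)\nu_{opt}(K)$, where $\varepsilon > 0$ is an absolute constant. The effect is caused by the non-convexity of the set of barriers with a given parameter. The main tool is a construction which encodes a system of inequalities on the gradient of a self-concordant function in the optimal parameter of a cone. The cones obtained have high dimension, and the constant $\varepsilon$ is small and is not computed.
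\end{abstract}

\section{Introduction}

In a conic program a linear objective is minimized subject to affine equations and to membership in a regular convex cone, that is, a closed pointed convex cone with interior points. Interior-point methods access the cone through a function of the following kind \cite{NesNem94}.

\begin{definition}
A \emph{barrier} with parameter $\nu$ on a regular convex cone $K$ is a $C^3$ function $F$ on the interior $K^o$ such that
\begin{itemize}
\item $F(\alpha x) = F(x) - \nu\log\alpha$ for $\alpha > 0$,
\item $F'' \succ 0$ and $|F'''[h,h,h]| \leq 2(F''[h,h])^{3/2}$ for every vector $h$,
\item $F(x) \to +\infty$ as $x$ tends to a point of $\partial K$.
\end{itemize}
We write $\nu_{opt}(K)$ for the infimum of the parameters of barriers on $K$.
\end{definition}

The iteration bounds of these methods are proportional to $\sqrt\nu$, which motivates the search for optimal barriers. For a homogeneous cone $\nu_{opt}$ equals the rank \cite{GulerTuncel}, and for the 3-dimensional power cones it has recently been determined in \cite{ZFD}. In general it is at most the dimension \cite{Canonical}, and lower bounds can be found in \cite{NesNem94,Nesterov12,CrossRatio,PH26}. Pirau and Hildebrand \cite{PH25} treat the search for an optimal barrier as an infinite-dimensional optimization problem. They point out that the barriers with a given parameter form a non-convex set, and estimate how much the parameter deteriorates under convex combinations.

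The cone of a conic program is usually a product of many factors. Optimizing the barrier on each factor solves the problem for the product only if the evident inequality
\begin{equation} \label{subadd}
\nu_{opt}(K_1 \times K_2) \leq \nu_{opt}(K_1) + \nu_{opt}(K_2)
\end{equation}
is an equality. This is the case for homogeneous cones, because the rank is additive. Moreover, a barrier which is logarithmically homogeneous in each argument separately cannot beat the right-hand side, as one sees by fixing either argument. Formally, any barrier can be made separately homogeneous by averaging it over the dilations of one factor. Averaging, however, need not preserve self-concordance. Equality in \eqref{subadd} is therefore a test of whether the non-convexity studied in \cite{PH25} affects the optimal value itself.

We show that it does, and at leading order. There are absolute constants $c_*,C_* > 0$ such that for every $n \geq 2$, a suitable $M = M(n)$, and all large $k$ some regular convex cone $K$, depending on $n$ and $k$, satisfies
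\[ \nu_{opt}(K) \geq Mk + c_*k, \qquad \nu_{opt}(K^n) \leq nMk + C_*k. \]
Thus an excess of order $k$ is unavoidable on one factor, but is paid only once on the product (Theorem \ref{thm:main}). It follows that \eqref{subadd} can be strict by a fixed factor for $K_1 = K_2$ with arbitrarily large parameter (Corollary \ref{cor:main}). The cones are built for this purpose, and we make no claim about cones of small dimension. For another cost measure, the extension complexity of polytopes, savings on products are studied in \cite{Liu}.

The mechanism is as follows. Along a certain segment in $K$ a cheap barrier must locally be in one of several states, and no continuous choice of state exists. Somewhere the barrier has to switch, and this requires a larger parameter. On a product the degree of homogeneity can be shifted between the factors from point to point. We let the place where one factor switches depend on the other factors, in such a way that no two factors switch at the same point.

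The paper is organized in the following way. Section \ref{sec:cone} associates a cone with a system of inequalities on the gradient of a self-concordant function. In Section \ref{sec:nonconvex} we design a system which forces a switch. In Section \ref{sec:product} we schedule the switches on a product and prove the main result.

\section{Reduction to a system of inequalities} \label{sec:cone}

A $C^3$ function $f$ with $f'' \succ 0$ on an open convex set is called \emph{self-concordant with constant} $\lambda$ if $|f'''[h,h,h]| \leq 2\lambda(f''[h,h])^{3/2}$. No boundary behaviour is required, and $\lambda = 1$ unless stated otherwise. In one variable the condition says that $(f'')^{-1/2}$ is $\lambda$-Lipschitz. It is inherited by affine restrictions and by partial minima, if these are attained. A barrier $F$ on $K$ and its norm $\|h\|_x = (F''(x)[h,h])^{1/2}$ satisfy \cite[Chapter 2]{NesNem94}
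\begin{equation} \label{basic}
x + h \in K^o \ \text{ if } \|h\|_x < 1, \qquad \|y\|_x \leq -F'(x)[y] \ \text{ if } y \in K.
\end{equation}

A \emph{constraint} is a triple $(p,b,c) \in \mathbb R^d \times \mathbb R^d \times \mathbb R$. A function $g$ satisfies it \emph{with defect} $E$ if
\[ \langle g'(x) - b, x - p \rangle \geq c - E \]
on the whole domain of $g$. Throughout this section we fix $A \geq 1$ and an integer $n \geq 1$. The numbers $M$ and $k$ are sufficiently large in terms of $A$ and $n$, and $N = Mk$. The constants $C$ and those in $O(\cdot)$ depend only on $A$ and $n$. Finally, $\mathcal P$ is any non-empty set of constraints with $|p|,|b| \leq A\sqrt k$ and $|c| \leq Ak$.

\subsection{Construction of the cone}

We start with the Lorentz cone $L = \{(t,\xi) \in \mathbb R \times \mathbb R^d \mid |\xi| \leq \sqrt N\,t\}$. Take a fine finite net in $\mathcal P$ and list each of its elements $r$ times, where $r$ is large. Denote the list by $(p_j,b_j,c_j)$, $j = 1,\dots,m$, and put
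\[ N_j = N + c_j, \qquad e_j = (1,p_j), \qquad \ell_j(t,\xi) = t - \frac{\langle b_j, \xi - tp_j \rangle}{N_j}. \]
Then $e_j \in L^o$, $\ell_j \geq t/2$ on $L$, and $\ell_j(e_j) = 1$. The weighted geometric mean
\[ \gamma_j(\tau,z) = (\tau + z)^{1/N_j}\Big(\tau - \frac{z}{N_j-1}\Big)^{1-1/N_j} \]
is defined where both brackets are positive. It is concave, and by the inequality of the means $\gamma_j \leq \tau$ and $\partial\gamma_j/\partial\tau \geq 1$. For $w \in \mathbb R^{1+d}$ and $z \in \mathbb R^m$ set
\begin{equation} \label{recursion}
V_0 = w, \qquad V_j = V_{j-1} - \big(\tau_j - \gamma_j(\tau_j,z_j)\big)e_j, \quad \text{where } \tau_j = \ell_j(V_{j-1}).
\end{equation}
Note that $\ell_j(V_j) = \gamma_j$. Let $U$ be the set of pairs $(w,z)$ for which all steps are defined and $W = V_m$ lies in $L^o$. Let $K$ be the closure of $U$.

In the order defined by $L$, each step in \eqref{recursion} is concave, and it is increasing in $V_{j-1}$. Hence $U$ is an open convex cone, and it contains $L^o \times \{0\}$. On $U$ we have $W \preceq V_j \preceq w$ and $|z_j| \leq N_j\ell_j(w)$, so $K$ is regular. If $(w,z)$ tends to a point of $\partial K$, then $W$ stays bounded and approaches $\partial L$. Indeed, along a subsequence on which $W$ converges in $L^o$ the inequality $\gamma_j \geq \ell_j(W)$ would keep all brackets away from zero, and the limit would lie in $U$.

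The next lemma uses the recession direction argument behind the lower bounds in \cite{NesNem94,Nesterov12}.

\begin{lemma} \label{lem:lower}
If the net is fine enough and $r$ is large enough, then the following holds. For every barrier $F$ on $K$ with parameter $\nu \leq 2N$, the self-concordant function $g(x) = F((1,x),0)$ on the ball $|x| < \sqrt N/2$ satisfies all constraints in $\mathcal P$ with defect $\nu - N + 1$.
\end{lemma}

\begin{proof}
Let $y_j$ be the vector with $w = e_j$, $z_j = N_j - 1$, and all other $z_i = 0$. At $y_j + (\delta e_j,0)$, $\delta > 0$, the recursion produces a positive multiple of $e_j$. Hence $y_j \in K$. Put $w = (1,x)$ and $\bar w = (w,0)$. The point $\bar w - N_j^{-1}\ell_j(w)y_j$ is not in $U$, since the first bracket in $\gamma_j$ would vanish there. By \eqref{basic},
\[ -F'(\bar w)[y_j] \geq \|y_j\|_{\bar w} \geq \frac{N_j}{\ell_j(w)} \geq N_j + \langle b_j, x - p_j \rangle. \]
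Average this over the $r$ copies of a constraint. The mean of the vectors $y_j$ is $(e_j,\bar z)$, where $\bar z$ has $r$ non-zero entries, equal to $(N_j-1)/r$. For fixed $N$ and $\delta$ and large $r$ we have $(\delta e_j,-\bar z) \in U$, because each of the $r$ non-trivial steps lowers the coefficient of $e_j$ by an amount of order $r^{-2}$. Since $-F'(\bar w)$ is nonnegative on $K$, we get
\[ -(1+\delta)F'(\bar w)[(e_j,0)] \geq N + c_j + \langle b_j, x - p_j \rangle. \]
Here $-F'(\bar w)[(e_j,0)] = \nu + \langle g'(x), x - p_j \rangle$. Likewise $\nu + \langle g'(x), x - x' \rangle \geq 0$ for $|x'| \leq \sqrt N$, whence $|g'(x)| \leq 4\sqrt N$. The errors caused by $\delta$ and by the net can therefore be made smaller than 1, independently of $F$. \qed
\end{proof}

From now on $K$ is chosen as in Lemma \ref{lem:lower}. None of the estimates below depends on $m$ or $d$.

\subsection{Barriers on powers of the cone}

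We look for barriers on $K^n$ of the form $F = G(W_1,\dots,W_n)$, where $W_i$ is the vector $W$ of the $i$-th factor and $G$ is a function on $(L^o)^n$. We shall twice use the inequality
\begin{equation} \label{cubic}
\sigma^3 + \tfrac32\beta\sigma R^2 + \beta'R^3 \leq (\sigma^2 + R^2)^{3/2} \qquad (\sigma,R \geq 0,\ \ \beta^2 + \beta'^2 \leq 1).
\end{equation}
For $\sigma^2 + R^2 = 1$ it follows from the Cauchy--Schwarz inequality and the identity $(1-\sigma^3)^2 - \frac94\sigma^2R^4 - R^6 = \frac14\sigma^2(1-\sigma)^3(3+\sigma)$.

Fix a point of $U^n$ and a line through it. Dots denote derivatives along this line, and $D = (\dot W_1,\dots,\dot W_n)$. Consider one factor, drop its index, and put $a = -\partial G/\partial W$. Assume that all $a(e_l)$ are positive and that for some $\delta \leq 1/10$ and all $j,l$
\begin{equation} \label{near}
\frac{\ell_l(V)}{\ell_j(V)\,\ell_l(e_j)},\ \ \frac{\alpha(e_l)}{\alpha(e_j)\,\ell_j(e_l)} \ \in\ [1-\delta,1+\delta]
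\end{equation}
whenever $V \in \{W,e_1,\dots,e_m\}$ and $\alpha \in \{a,\ell_1,\dots,\ell_m\}$. Define
\begin{equation} \label{kappaB}
\kappa = \max_l \frac{N_l}{\ell_l(W)\,a(e_l)}, \qquad B = \max_l \frac{\ell_l(\dot W)}{\ell_l(W)} + \max_l \frac{-\dot a(e_l)}{a(e_l)}.
\end{equation}

\begin{lemma} \label{lem:chain}
Suppose these assumptions hold for every factor, with values $\delta_i,\kappa_i,B_i$. Then there are $R_i \geq 0$ such that $\ddot F = G''[D,D] + \sum_i R_i^2$ and
\[ -\tfrac12\dddot F \leq -\tfrac12G'''[D,D,D] + \sum_i \Big( \tfrac32B_iR_i^2 + \sqrt{(1+\eta_i)\kappa_i}\,R_i^3 \Big), \]
where $\eta_i = C(\delta_i^2 + 1/N)$.
\end{lemma}

\begin{proof}
We substitute the steps \eqref{recursion} into $G$ one at a time. Different factors contribute separate terms, so we consider one of them. Let $G_j$ be the function expressed through $V_j,z_{j+1},\dots,z_m$, and let $a_j = -\partial G_j/\partial V_j$. Define $\kappa_j,B_j$ by \eqref{kappaB} with $(V_j,a_j)$ in place of $(W,a)$.

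Fix $j$. Let $\mu = 1/N_j$, let $\varrho$ be the ratio of the first bracket in $\gamma_j$ to the second, and put $u = \dot\varrho/\varrho$. Set
\[ X = \frac{\tau_j}{\gamma_j} = (\mu\varrho + 1 - \mu)\varrho^{-\mu}, \qquad Y = \frac{\partial\gamma_j}{\partial\tau} = (\mu/\varrho + 1 - \mu)\varrho^{\mu}. \]
Then $X,Y \geq 1$ and
\begin{equation} \label{step}
V_{j-1} = V_j + (X-1)\ell_j(V_j)\,e_j, \qquad a_{j-1} = a_j + (Y-1)a_j(e_j)\,\ell_j.
\end{equation}
Condition \eqref{near} is preserved under nonnegative combinations, so it holds for all $V_j$ and $a_j$.

Along the straight line with direction $(\dot\tau_j,\dot z_j)$ the derivatives of $\gamma = \gamma_j$ are
\[ \gamma'' = -\mu(1-\mu)u^2\gamma, \qquad \gamma''' = -\gamma''\big(3\dot\gamma/\gamma + 2(1-2\mu)u\big). \]
Define $\sigma_j \geq 0$ by $\sigma_j^2 = -a_j(e_j)\gamma''$. Then $(1-2\mu)|u| \leq \sqrt{\kappa_j}\,\sigma_j$. Evaluating the derivatives of each $G_j$ on the velocity of its arguments, we obtain from the chain rule $G_{j-1}'' = G_j'' + \sigma_j^2$ and
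\begin{align}
-\tfrac12G_{j-1}''' + \tfrac12G_j''' &= \sigma_j^2\Big( \frac32\Big(\frac{\dot\gamma}{\gamma} - \frac{\dot a_j(e_j)}{a_j(e_j)}\Big) + (1-2\mu)u \Big) \nonumber \\
&\leq \tfrac32B_j\sigma_j^2 + \sqrt{\kappa_j}\,\sigma_j^3. \label{increment}
\end{align}

Next we compare the growth of $B_j$ with the decay of $\kappa_j$ as $j$ decreases. Let $P$ and $-Q$ be the derivatives of $\log X$ and $\log Y$ with respect to $\log\varrho$, and let $y = 1 - 1/(XY) \in [0,1)$. Direct calculation gives
\[ P + Q = (1-2\mu)y, \qquad PQ = -\mu(1-\mu)y. \]
If $\varrho \geq 1$, then $P \geq 0 \geq Q$. Hence $|Q| \leq \sqrt{\mu y}$ and $P \leq y + \sqrt{\mu y}$. Also $X \geq Y$, because $P + Q \geq 0$, and so $1/X \leq \sqrt{1-y}$. The case $\varrho \leq 1$ is symmetric. In both cases
\[ |P|/X + |Q|/Y \leq y\sqrt{1-y} + 2\sqrt{\mu y}. \]
Let $\theta$ be the first ratio in \eqref{near} at $V = V_j$. By \eqref{step} we have $\ell_l(V_{j-1}) = \ell_l(V_j)(1 + (X-1)/\theta)$. The logarithmic derivative of $\ell_l(V_{j-1})$ is a convex combination of those of $\ell_l(V_j)$ and $\ell_j(V_j)$, plus the term
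\[ \frac{X}{X-1+\theta}\,Pu = \big(1 + O(\delta/X)\big)Pu. \]
The same holds for $a_{j-1}(e_l)$, with $Y$ and $-Q$ in place of $X$ and $P$. Consequently
\begin{equation} \label{Bgrowth}
B_{j-1} \leq B_j + \beta_j\sqrt{\kappa_j}\,\sigma_j, \qquad \beta_j = y + C\delta\big(y\sqrt{1-y} + \sqrt{\mu y}\big),
\end{equation}
and $\kappa_j/\kappa_{j-1} \geq 1 + (1-2\delta)(XY-1)$. The last inequality yields
\[ 1 - \frac{\kappa_{j-1}}{\kappa_j} \geq \frac{(1-2\delta)y}{1-2\delta y} \geq y\Big(1 - \frac{1-y}{4}\Big). \]
From $\sqrt y \leq 1 - \frac{1-y}{2}$ and $C\delta\sqrt{1-y} \leq \frac{1-y}{4} + C^2\delta^2$ we get
\[ \beta_j \leq \sqrt y\,\Big(1 - \frac{1-y}{4} + O(\delta^2 + \mu)\Big). \]
Therefore $\beta_j^2/(1+\eta) + \kappa_{j-1}/\kappa_j \leq 1$ with $\eta = C(\delta^2 + 1/N)$.

Put $S_j = (\sigma_1^2 + \dots + \sigma_j^2)^{1/2}$. By \eqref{Bgrowth}, the sum of the bounds \eqref{increment} is at most
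\[ \tfrac32BS_m^2 + \sum_j \sqrt{\kappa_j}\,\big(\sigma_j^3 + \tfrac32\beta_j\sigma_jS_{j-1}^2\big). \]
By \eqref{cubic} the $j$-th term is at most $\sqrt{1+\eta}\,(\sqrt{\kappa_j}\,S_j^3 - \sqrt{\kappa_{j-1}}\,S_{j-1}^3)$. The sum telescopes, and the claim follows with $R = S_m$. \qed
\end{proof}

On the $i$-th copy of $L^o$ we use the coordinates $s_i = \log t_i$ and $x_i = \xi_i/t_i$. Subscripts on functions denote partial derivatives, which are measured in operator norm. The following result is a converse to Lemma \ref{lem:lower}. The term $f_{s_i}$ in it describes the exchange of the degree of homogeneity between the factors.

\begin{theorem} \label{thm:transfer}
Let $f(s,x) = \frac12|x|^2 + \Delta(s,x)$ be smooth on $\mathbb R^n \times (\mathbb R^d)^n$ and invariant under a common shift of all $s_i$. Suppose that
\begin{itemize}
\item[(i)] $\|\partial_s^\alpha\partial_x^\beta\Delta\| \leq A\max(1,k^{1-\beta/2})$ for $\alpha + \beta \leq 3$, and $\Delta_{x_i} = 0$ for $|x_i| \geq A\sqrt k$,
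\item[(ii)] $f_{xx} \succeq I/A$, and $f(s,\cdot)$ is self-concordant with constant $1 - 1/A$,
\item[(iii)] there are $\epsilon_i \in [0,A]$ such that everywhere, for all $i$ and all $(p,b,c) \in \mathcal P$,
\[ -f_{s_i} + \langle f_{x_i} - b, x_i - p \rangle \geq c - \epsilon_ik. \]
\end{itemize}
If $M$ and $k$ are large enough in terms of $A$ and $n$, then $K^n$ has a barrier with parameter $nN + (1 + \sum_i \epsilon_i)k$.
\end{theorem}

\begin{proof}
Put $\epsilon_i' = \epsilon_i + 1/n$ and
\[ G = G^0 - k\sum_i \epsilon_i's_i + \Delta, \qquad G^0 = -\frac N2\sum_i \log\big(t_i^2 - |\xi_i|^2/N\big). \]
Then $F = G(W_1,\dots,W_n)$ is logarithmically homogeneous of the required degree and tends to $+\infty$ at the boundary of $K^n$.

We first show that $G$ is self-concordant. Let $\|\cdot\|_0$ be the Hessian norm of $G^0$. Since $2G^0/N$ is a barrier, \eqref{basic} shows that the derivatives in the direction $D$ of $s_i$, $\log\ell_l(W_i)$ and $\log(-G^0_{W_i}[e_l])$ are $O(N^{-1/2})\|D\|_0$. If $|x_i| \leq A\sqrt k$, then the $i$-th summand of $\|D\|_0^2$ equals $(1 + O(M^{-1/2}))(N\dot s_i^2 + |\dot x_i|^2)$. Otherwise $\Delta$ is locally independent of $x_i$. Let $h$ be the vector $\dot x$ with the components of the second kind replaced by zero. Along a straight line in $L^o$ we have $s'' = -s'^2$, $s''' = 2s'^3$, $x'' = -2s'x'$, $x''' = 6s'^2x'$. Together with (i) this gives
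\begin{align*}
G''[D,D] &= f_{xx}[h,h] + \big(\|D\|_0^2 - |h|^2\big) + O(M^{-1/2})\|D\|_0^2, \\
G'''[D,D,D] &= f_{xxx}[h,h,h] + O(N^{-1/2})\|D\|_0^3.
\end{align*}
By (ii), $G$ is self-concordant and $G''[D,D] \geq \|D\|_0^2/C$.

Now consider the $i$-th factor, and let $\rho = 1 + |x_i|/\sqrt k \leq 1 + \sqrt M$. We have
\[ t_i\,a(e_l) = \frac{N - \langle x_i,p_l \rangle}{1 - |x_i|^2/N} + r_l, \qquad r_l = \epsilon_i'k - \Delta_{s_i} + \langle \Delta_{x_i}, x_i - p_l \rangle, \]
where $r_l = O(k)$ and $\dot r_l = O(\sqrt k)\|D\|_0$. Hence $B_i \leq \beta\,(G''[D,D])^{1/2}$ with $\beta^2 = C/N$. The numbers $\ell_l(W_i)/t_i$, $\ell_l(e_j)$ and $t_ia(e_l)(1 - |x_i|^2/N)/N$ are all equal to $1 + O(\rho/M)$. Thus \eqref{near} holds with $\delta_i = O(\rho/M)$, and
\[ \log\frac{\ell_l(W_i)\,a(e_l)}{N_l} \geq \frac{\epsilon_i'k - f_{s_i} + \langle f_{x_i} - b_l, x_i - p_l \rangle - c_l}{N} - \frac{C\rho^2}{M^2}. \]
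The numerator is at least $k/n$ by (iii), and at least $k(\rho^2 - C\rho)$ by (i). Hence it is at least $k\rho^2/C$. For large $M$ and $k$ it follows that
\[ (1+\eta_i)\kappa_i \leq 1 - \frac{1}{CM} \leq 1 - \beta^2. \]
Lemma \ref{lem:chain} and \eqref{cubic}, applied with $\sigma^2 = G''[D,D]$ and $R^2 = \sum_i R_i^2$, yield $-\dddot F \leq 2\ddot F^{3/2}$. Reversing the line gives the opposite bound. Finally, if $\ddot F = 0$, then $D = 0$ and $u = 0$ in every step. Going backwards through the steps we find $\dot V_j = 0$ and $\dot z_j = 0$ for all $j$. Hence $F'' \succ 0$. \qed
\end{proof}

\section{A non-convex interpolation problem} \label{sec:nonconvex}

In this section we construct the constraints. We begin in one variable and then pass to higher dimensions.

\subsection{Functions on an interval}

Given points $t_0 < t_1 < t_2 < t_3$, we call the five numbers $\psi'(t_0),\dots,\psi'(t_3)$, $\psi(t_3) - \psi(t_0)$ the \emph{data} of a function $\psi$. The self-concordant functions with given data can form a disconnected set.

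\begin{lemma} \label{lem:interval}
There are points $t_j$, a number $\lambda < 1$, and functions $\phi_1,\phi_2$ on $[t_0,t_3]$ with the same data, such that
\begin{itemize}
\item the functions $(\phi_i'')^{-1/2}$ are positive, $\lambda$-Lipschitz, and agree at $t_0$ and $t_3$,
\item the numbers $H_i = \phi_i''(t_1)$ satisfy $0 < H_2 - H_1 \leq H_1/100$,
\item every self-concordant $\psi$ whose data are sufficiently close to those of the $\phi_i$ satisfies $|\psi''(t_1) - \frac12(H_1 + H_2)| \geq \frac15(H_2 - H_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a small $\epsilon > 0$. The symbol $o(1)$ refers to a parameter $m \to \infty$. Put $(m_1,m_2,m_3) = (\epsilon m,2m,\epsilon m)$. Choose lengths $l_j = t_j - t_{j-1}$ and numbers $s_j > 0$ with $l_js_j = m_j$ and $l_1s_2 = l_2s_3 = 1/(1-\epsilon)$. For a function $\psi$ with increments $\psi'(t_j) - \psi'(t_{j-1}) = s_j$ define $w = (\psi'')^{-1/2}$ and
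\[ A_j = \frac{w(t_j)}{l_j}, \quad B_j = \frac{1}{s_jw(t_{j-1})}, \quad y_j(u) = \frac{\psi'(t_j) - \psi'(t_{j-1} + ul_j)}{s_j} \in [0,1]. \]
The quantity
\[ J = \frac{1}{m\epsilon^2}\sum_{j=1}^3 m_j\int_0^1 y_j(u)\,du = \frac{\sum_j l_j\psi'(t_j) - \psi(t_3) + \psi(t_0)}{m\epsilon^2} \]
depends only on the data. Write $A_1 = 1 - \epsilon\alpha$ and $A_2 = 1 - \epsilon\beta$. From $A_1B_2 = A_2B_3 = 1 - \epsilon$ we get $1 - B_2 = \epsilon(1-\alpha)/A_1$ and $1 - B_3 = \epsilon(1-\beta)/A_2$.

Let $\psi$ be self-concordant. Integrating the Lipschitz bound on $w$ from either end of an interval gives
\[ y_j(u) \leq 1 - B_j + \frac{1}{m_ju}, \qquad y_j(u) \leq \frac{1}{m_j(u - 1 + A_j)} \quad \text{if } u > 1 - A_j. \]
Hence $A_j,B_j \leq 1 + o(1)$ and $\int_0^1 y_j \leq (1-A_j)(1-B_j) + o(1)$, uniformly in $\psi$. Thus $\alpha$ and $\beta$ lie within $o(1)$ of $[0,1]$, and
\[ J \leq \alpha + 2\beta(1-\alpha) + (1-\beta) + O(\epsilon) + o(1). \]
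For $\alpha \in [\frac14,\frac34]$ the main term is at most $\frac74$. We conclude that
\begin{equation} \label{gap}
J \geq 1.8 \quad \text{implies} \quad \alpha \notin [\tfrac14,\tfrac34].
\end{equation}
For fixed $\epsilon$ and $m$ the same estimates give \eqref{gap} if the increments are only close to the $s_j$.

Conversely, let $\alpha \in [0.02,0.98]$, $\beta = 1 - \alpha$ and $B_1 = A_3 = \epsilon$. This prescribes all values $w(t_j)$. The number $\lambda = 1 - \epsilon^2$ exceeds all $A_j$ and $B_j$. On $[t_{j-1},t_j]$ put $t^* = t_j - w(t_j)/\lambda$ and
\[ w(t) = \min\big\{ w(t_{j-1}) + \lambda(t - t_{j-1}),\ \sigma + \lambda|t - t^*|,\ w(t_j) + \lambda(t_j - t) \big\}, \quad \sigma > 0. \]
For large $m$ this function has the prescribed end values, and the integral of $w^{-2}$ equals $s_jB_j/\lambda + 2/(\lambda\sigma) + o(s_j)$. The integral decreases strictly in $\sigma$ as long as the middle term is active. Hence a unique $\sigma$, continuous in $\alpha$, makes it equal to $s_j$. As $m \to \infty$, the fraction $B_j/\lambda$ of the integral concentrates at $t_{j-1}$ and the rest at $t^*$. For the function with $\phi'' = w^{-2}$ and $\phi'(t_0) = 0$ we thus have $\int_0^1 y_j \to (1 - A_j/\lambda)(1 - B_j/\lambda)$ and
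\[ J = 2 - 2\alpha(1-\alpha) + O(\epsilon) + o(1). \]
So $J = 1.9$ for some $\alpha_1 \in [0.02,0.1]$ and some $\alpha_2 \in [0.9,0.98]$. The corresponding functions $\phi_1,\phi_2$ have the same data. Every $\alpha \notin [\frac14,\frac34]$ has distance at least $0.21 > \frac15(\alpha_2 - \alpha_1)$ from $\frac12(\alpha_1 + \alpha_2)$. Since $\psi''(t_1) = l_1^{-2}(1 + 2\epsilon\alpha + O(\epsilon^2))$, the remaining claims follow from \eqref{gap}. \qed
\end{proof}

\subsection{Functions in the plane}

Constraints involve only gradients. A second variable allows us to prescribe the difference $\psi(t_3) - \psi(t_0)$ as well, by fixing the gradient along a path. For a pair of vectors $q = (p,b)$ put
\[ c(f,q) = \inf_x\, \langle f'(x) - b, x - p \rangle \leq 0. \]
Up to the sign and the term $\langle p,b \rangle$ this is the Fitzpatrick function of $f'$ \cite{Fitzpatrick}. If $|f'(x) - x| \leq S$, then
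\begin{equation} \label{coercive}
\langle f'(x) - b, x - p \rangle \geq |x-p|^2 - (S + |b-p|)\,|x-p|.
\end{equation}

\begin{lemma} \label{lem:plane}
There is a smooth family $\Phi_\alpha$, $\alpha \in [0,2]$, of functions on $\mathbb R^2$, self-concordant with a common constant less than 1, and equal to $\frac12|x|^2$ both for $\alpha = 0$ and outside a common compact set, with the following property. For some compact set $Q$ of pairs, some probability measure $\mu$ with compact support in an open disc $\Omega$, and some $c_0 > 0$, the function
\[ v_\tau(x,a) = \max_{q = (p,b) \in Q} \big\{ (2-\tau)\,c(\Phi_1,q) + (\tau-1)\,c(\Phi_2,q) - \langle a - b, x - p \rangle \big\} \]
satisfies, for every self-concordant $\psi$ on $\Omega$,
\[ \int v_\tau(x,\psi'(x))\,d\mu(x) \geq \begin{cases} -c_0, & \tau \in [1,2], \\ 2c_0, & |\tau - \frac32| \leq \frac1{20}. \end{cases} \]
\end{lemma}

\begin{proof}
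We first work with functions having Lipschitz Hessians, for which self-concordance is understood almost everywhere. An average of functions with constant $\lambda < 1$ again has a constant less than 1, provided the ratios of their Hessians are close enough to 1.

Extend $w_i = (\phi_i'')^{-1/2}$, $i = 1,2$, to positive $\lambda$-Lipschitz functions on $\mathbb R$ which coincide outside $[t_0,t_3]$ and equal 1 far away. Put $w_0 = 1$, and define $w_\alpha$ by piecewise linear interpolation in $\alpha$. Let $\phi_\alpha'' = w_\alpha^{-2}$, with $\phi_\alpha = t^2/2$ near $-\infty$. This adds the same constant to $\phi_1'$ and $\phi_2'$, which does not affect Lemma \ref{lem:interval}. Near $+\infty$ the difference $\phi_\alpha - t^2/2$ is affine. We remove it by a cutoff which is independent of $\alpha$ and so slow that self-concordance is preserved. Since their data agree, $\phi_1$ and $\phi_2$ coincide outside $(t_0,t_3)$.

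Let $\chi_0,\dots,\chi_r$ be a smooth partition of unity on $\mathbb R$ in which only consecutive members overlap, with $\chi_r = 1$ near 0 and $\chi_0 = 1$ near $\pm\infty$. Set
\[ \Phi_\alpha(t,y) = \tfrac12y^2 + \sum_{l=0}^r \chi_l(y/R)\,\phi_{\alpha l/r}(t). \]
If first $r$ and then $R$ is taken large, these functions have a common constant less than 1, and their Hessians are bounded above and below. Near the axis $y = 0$ they equal $\phi_\alpha(t) + y^2/2$.

Join $(t_0,0)$ to $(t_3,0)$ by a path which runs to the left along the axis, passes around the compact set, and returns along the axis from the right. Let $\mu_0$ be a mixture of the normalized arc length on this path and of atoms at the four points $(t_j,0)$. On its support $\Phi_1' = \Phi_2'$. Include in $Q$ all pairs $q = (x + h,\Phi_1'(x))$ with $x$ in this support and $|h| \leq 1$. For them $c(\Phi_i,q) \geq -C|h|^2$, $i = 1,2$. Hence for $\tau \in [1,2]$
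\begin{equation} \label{pins}
\int v_\tau(x,\psi')\,d\mu_0 \geq \max_{0 \leq \eta \leq 1}(\eta\,e - C\eta^2) \geq 0, \qquad e = \int|\psi' - \Phi_1'|\,d\mu_0.
\end{equation}
The data of $\psi(\cdot,0)$ differ from those of $\phi_1$ by $O(e)$.

Next we measure the second derivative at $t_1$. Shift positions and gradients so that $t_1 = 0$ and $\phi_i'(0) = 0$. Let $\epsilon > 0$ be small and $x^* = (\epsilon,0)$. Add to $Q$ the two pairs whose vectors $p,b$ lie on the axis and have first coordinates $2\epsilon,0$ and $0,2H_1\epsilon$, respectively. The infima defining $c(\Phi_i,q)$ are attained at distance $O(\epsilon)$ from the origin. They equal $-H_i\epsilon^2$ and $-H_1^2\epsilon^2/H_i$, up to $o(\epsilon^2)$. Write $\hat H = \psi_t(x^*)/\epsilon$, $H_\tau = (2-\tau)H_1 + (\tau-1)H_2$ and $\delta = H_2 - H_1$. Since $2H_1 - H_1^2/H_i \geq H_i - \delta/100$, we obtain
\begin{equation} \label{detector}
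v_\tau(x^*,\psi'(x^*)) \geq \epsilon^2\big(|\hat H - H_\tau| - 0.02\,\delta\big).
\end{equation}
Let $|\tau - \frac32| \leq \frac1{20}$. If $\epsilon$ is small and $e$ is below a threshold depending on $\epsilon$, then $|\hat H - H_\tau| \geq 0.14\,\delta$. Otherwise the mean value theorem and the Lipschitz bound on $\psi_{tt}^{-1/2}$ would give $|\psi_{tt}(0) - \hat H| < 0.01\,\delta$, contradicting Lemma \ref{lem:interval}. If $e$ is above the threshold, then \eqref{pins} is bounded below by a positive constant.

Hence for $\mu = (1-\omega)\mu_0 + \omega\delta_{x^*}$ with small $\omega > 0$, the integral in the lemma is at least $-0.02\,\omega\epsilon^2\delta$ in the first case and at least $0.12\,\omega\epsilon^2\delta$ in the second. Put $c_0 = 0.04\,\omega\epsilon^2\delta$.

It remains to smooth the family. Extend $\Phi_\alpha - \frac12|x|^2$ by zero to $\alpha < 0$ and convolve it in $(\alpha,x)$ with a narrow kernel which uses only smaller values of $\alpha$. The self-concordance constant stays below 1. By \eqref{coercive} the numbers $c(\Phi_i,q)$ change arbitrarily little, uniformly on $Q$, so the bounds persist. \qed
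\end{proof}

\subsection{Functions of many variables}

We now take many copies of the planar problem and couple them, so that they cannot change their states one by one. Define the zigzag $\pi: [0,50] \to [0,30]$ by
\[ \pi(\zeta) = \zeta \text{ on } [0,20], \quad \pi(\zeta) = 40 - \zeta \text{ on } [20,30], \quad \pi(\zeta) = \zeta - 20 \text{ on } [30,50]. \]
Let $\alpha = (\alpha_1,\alpha_2)$ be a pair of smooth non-decreasing functions of $\zeta$. On $[0,1]$ they coincide and rise from 0 to 1. Further, $\alpha_1$ rises from 1 to 2 on $[19,21]$, and $\alpha_2$ does so on $[29,31]$. Elsewhere they are constant. In particular $\alpha_1 \geq \alpha_2$.

From now on $\chi$ is a smooth radial function with a fixed profile. It equals 1 up to radius 1, decreases strictly, and vanishes from radius 2 on. Let $y = (y_1,\dots,y_{2k},u) \in (\mathbb R^2)^{2k+1}$. Put $i(j) = 1$ for $j \leq k$ and $i(j) = 2$ for $j > k$, and define
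\[ f_\zeta(y) = \sum_{j=1}^{2k} \Phi_{\alpha_{i(j)}(\zeta)}(y_j) + \tfrac12|u|^2 + \epsilon\sqrt k\,\langle \alpha(\zeta),u \rangle\,\chi\Big(\frac{u}{R\sqrt k}\Big). \]
The gradient in $u$ records the state $\alpha(\zeta)$. For small $\epsilon$ and $R \geq 1$ the functions $f_\zeta$ are self-concordant with a constant less than 1, and their Hessians are bounded below, uniformly in $k$ and $\zeta$. Moreover, $f_0 = \frac12|y|^2$ and $|f_\zeta'(y) - y| \leq C\sqrt k$. In this subsection $C$ is independent of $k$, $\epsilon$, $R$ and of the number $\Gamma$ below.

We say that $\zeta$ is \emph{admissible} for $\theta \in [0,30]$ if $|\pi(\zeta) - \theta| \leq 1$, and put
\[ c_\theta(q) = \min\{ c(f_\zeta,q) \mid \zeta \text{ admissible for } \theta \}. \]
For each $\theta$ the constraints $(p,b,c_\theta(p,b))$ have solutions with zero defect, by definition. A solution which is continuous in $\theta$, however, has a defect of order $k$.

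\begin{lemma} \label{lem:many}
There are absolute constants $\epsilon,R,c_1 > 0$ such that for large $k$ the following is impossible: $g_\theta$, $\theta \in [5,25]$, are self-concordant functions on the ball $|y| < R\sqrt k$, the gradient $g_\theta'(y)$ is continuous in $(\theta,y)$, and $g_\theta$ satisfies all constraints $(p,b,c_\theta(p,b))$, $|p|,|b| \leq R\sqrt k$, with defect $c_1k$.
\end{lemma}

\begin{proof}
Take $c_1 \leq 1$ and $\epsilon$ small, then a number $\Gamma$ large, then $R$ large. Suppose that such a family exists, and write $g = g_\theta$. The constraints with $p = b = y + h$, $|h| = \sqrt k$, give by \eqref{coercive}
\begin{equation} \label{gradient}
|g'(y) - y| \leq C\sqrt k \qquad \text{for } |y| \leq (R-1)\sqrt k.
\end{equation}
Choose a point $o \in \mathbb R^2$ outside the support of $\mu$ near which all $\Phi_\alpha$ equal $\frac12|x|^2$. Then $c(\Phi_\alpha,(o,o)) = 0$. Enlarge $\Omega$ so that it contains $o$. For $Y = (y_1,\dots,y_{2k}) \in \Omega^{2k}$ and $|z| \leq \sqrt k$ let
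\[ \tilde g(Y,z) = \min_u\, \big\{ g(Y,u) + \tfrac12|u - z|^2 \big\}, \qquad \tau(Y) = \frac{2\tilde g_z(Y,0)}{\epsilon\sqrt k} \in \mathbb R^2. \]
By \eqref{gradient} the minimum is attained at a point with $|u| \leq C\sqrt k$, and $|\tilde g_Y| \leq C\sqrt k$. The function $\tilde g$ is convex, $\tilde g_z$ is 1-Lipschitz in $z$, and $\tilde g(\cdot,0)$ is self-concordant. For $g = f_\zeta$ one would have $\tau = \alpha(\zeta)$.

Let $|\gamma| \leq \Gamma k$ and $h = \gamma/(\epsilon\sqrt k)$. We use the constraint whose $u$-component is the pair $(h,-h)$ and whose other components are pairs $q_j = (p_j,b_j)$ taken from $Q$ or from the diagonal of $\Omega \times \Omega$. For $f_\zeta$ the $u$-component contributes at least
\[ -|h|^2 - \langle \alpha(\zeta),\gamma \rangle - 2\epsilon^2k. \]
For $|u| \leq R\sqrt k$ this follows by completing the square. For larger $u$ it holds because the contribution exceeds $-|h|^2 + |u|^2 - C\sqrt k|u| - C\Gamma k$ and $R$ is large. For $g$ we evaluate the constraint at the minimizer for $z = 0$, where $g_u = -u = \epsilon\sqrt k\,\tau/2$. The contribution there is $-|u - h|^2 \leq -|h|^2 - \langle \tau,\gamma \rangle$. Thus at $z = 0$
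\begin{multline} \label{master}
\sum_j \langle \tilde g_{y_j} - b_j, y_j - p_j \rangle - \langle \tau,\gamma \rangle \\
\geq \min_\zeta \Big\{ \sum_j c(\Phi_{\alpha_{i(j)}(\zeta)},q_j) - \langle \alpha(\zeta),\gamma \rangle \Big\} - (c_1 + 2\epsilon^2)k,
\end{multline}
where $\zeta$ runs over the admissible values. Let $T_\theta \subset [1,2]^2$ be the convex hull of the corresponding points $\alpha(\zeta)$. Taking $q_j = (y_j,y_j)$ and $|\gamma| = \Gamma k$ in \eqref{master}, we get
\begin{equation} \label{hull}
\dist(\tau(Y),T_\theta) \leq C/\Gamma \leq 1/100.
\end{equation}

Choose continuous weights $\omega_1(\theta),\omega_2(\theta) \in [0,1]$. Let $\omega_1$ equal 1 on $[5,15]$ and 0 on $[17,25]$, and let $\omega_2$ equal 0 on $[5,13]$ and 1 on $[15,25]$. If $\omega_i(\theta) > 0$, then $\alpha_i(\zeta) \in \{1,2\}$ for all admissible $\zeta$. Let the $y_j$ be independent random points with laws $\omega_{i(j)}\mu + (1 - \omega_{i(j)})\delta_o$. If $y_j = o$, take $q_j = (o,o)$. Otherwise let $q_j$ attain the maximum in $v_{\tau_{i(j)}(Y)}(y_j,\tilde g_{y_j})$. Put
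\[ \gamma_i = \sum_{j:\,i(j) = i} \big( c(\Phi_2,q_j) - c(\Phi_1,q_j) \big), \]
so that $|\gamma| \leq Ck \leq \Gamma k$. The expression in braces in \eqref{master} is then independent of $\zeta$, and \eqref{master} becomes
\begin{equation} \label{sumv}
\sum_{j:\,y_j \neq o} v_{\tau_{i(j)}(Y)}(y_j,\tilde g_{y_j}) \leq (c_1 + 2\epsilon^2)k.
\end{equation}

Next we show that $\tau(Y)$ is nearly deterministic. Let $Y^{(j)}$ be obtained from $Y$ by resampling $y_j$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} and convexity give
\[ \operatorname{Var}\tilde g(Y,z) \leq \sum_j \mathbb E\big(\tilde g(Y,z) - \tilde g(Y^{(j)},z)\big)_+^2 \leq C\,\mathbb E|\tilde g_Y|^2 \leq Ck. \]
Difference quotients with step $k^{1/4}$ approximate $\tilde g_z(Y,0)$ within $k^{1/4}$, and their standard deviation is at most $Ck^{1/4}$. Hence $\mathbb E|\tau - \bar\tau| \leq Ck^{-1/4}/\epsilon$, where $\bar\tau(\theta) = \mathbb E\tau$. Let $\tau^*$ be the point of $T_\theta$ nearest to $\bar\tau$. Since $v_\tau$ is uniformly Lipschitz in $\tau$, \eqref{hull} and \eqref{sumv} imply
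\[ \mathbb E\sum_{j:\,y_j \neq o} v_{\tau^*_{i(j)}}(y_j,\tilde g_{y_j}) \leq \Big(c_1 + 2\epsilon^2 + \frac C\Gamma + \frac{C}{\epsilon k^{1/4}}\Big)k < c_0k. \]
On the other hand, if all points except $y_j$ are fixed, then Lemma \ref{lem:plane} applies to $\tilde g(\cdot,0)$ as a function of $y_j$. If $\omega_i = 1$ and $|\tau_i^* - \frac32| \leq \frac1{20}$ for some $i$, it shows that the expectation is at least $2c_0k - c_0k$. This is impossible, so
\[ |\bar\tau_i(\theta) - \tfrac32| > \tfrac1{25} \qquad \text{whenever } \omega_i(\theta) = 1. \]
The function $\bar\tau$ is continuous, $T_5 = \{(1,1)\}$ and $T_{25} = \{(2,2)\}$. Hence $\bar\tau_1(15) < 1.46$ and $\bar\tau_2(15) > 1.54$. This contradicts \eqref{hull}, because $\alpha_1 \geq \alpha_2$. \qed
\end{proof}

\section{Barriers on products of cones} \label{sec:product}

No admissible $\zeta$ can be chosen continuously in $\theta$. For several parameters $\theta_1,\dots,\theta_n$, however, there is a choice which at each point fails for at most one of them. The proof uses a function whose level sets are so crooked that they lift through the zigzag. This is an elementary version of the Bing maps of Krasinkiewicz \cite{Kras} and Levin \cite{Levin}.

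\begin{lemma} \label{lem:schedule}
Let $X = [0,30]^n$ and $0 < \eta \leq 1$. There are smooth functions $Z_i: X \times \mathbb R/\mathbb Z \to [0,50]$ and $E_i: X \times \mathbb R/\mathbb Z \to [0,1]$, $i = 1,\dots,n$, such that
\begin{itemize}
\item[(a)] $|\pi(Z_i(\theta,\sigma)) - \theta_i| \leq 2/3$ wherever $E_i(\theta,\sigma) < 1$,
\item[(b)] $\bar E_i(\theta) = \int_0^1 E_i(\theta,\sigma)\,d\sigma \leq \eta$,
\item[(c)] for each $\theta$, at most one of the functions $E_i(\theta,\cdot)$ is not identically zero.
\end{itemize}
\end{lemma}

\begin{proof}
An \emph{$i$-lift} of a subset of $X$ is a continuous function $z: X \to [0,50]$ with $|\pi(z) - \theta_i| < 1/2$ on this subset. Let $\mathcal H_i \subset C(X)$ consist of the functions all of whose level sets have $i$-lifts. If $h \in \mathcal H_i$, then by compactness there is $\delta > 0$ such that every slab $\{|h - a| \leq \delta\}$ has an $i$-lift. In particular, $\mathcal H_i$ is open.

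We show that $\mathcal H_i$ is dense. Let $h_0 \in C(X)$ and $\epsilon > 0$. Put $y = h_0/\epsilon$, $\psi(y) = 10 - 20\dist(y,\mathbb Z)$, and
\[ h = h_0 - 100\,\epsilon\,(\theta_i - \psi(y)). \]
Then $|h - h_0| \leq 3000\,\epsilon$. On the level set $h = \epsilon a$ we have $\theta_i = \psi(y) + (y-a)/100$. Let $y_1$ be an integer nearest to $a + 1000$, and let $\tilde\theta(y)$ be the point of $[0,30]$ nearest to
\[ \psi(y) + 10 + \tfrac1{100}\big( \min(y - y_1,0) + \max(y - y_1 - \tfrac12,0) \big). \]
On the level set $|\tilde\theta - \theta_i| \leq 1/100$. We have $\tilde\theta \leq 20$ for $y \leq y_1$. On $[y_1,y_1 + \frac12]$ the function $\tilde\theta$ decreases from 20 to 10, and afterwards $\tilde\theta \geq 10$. Setting $z$ equal to $\tilde\theta$, $40 - \tilde\theta$ and $20 + \tilde\theta$ on these three ranges defines an $i$-lift.

Hence some $h$ belongs to all $\mathcal H_i$. After scaling $h$, each slab $\{|h - l| \leq 1\}$, $l \in \mathbb Z$, has $i$-lifts $z_{i,l}$ for all $i$. Put $\eta' = \eta/6$. Where $l \leq h \leq l+1$ define
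\begin{gather*}
S_i = 3n(h-l) - (3i-2) - \dist(\sigma,\mathbb Z), \qquad \lambda_i = \min\{1,\max\{0,S_i/\eta'\}\}, \\
Z_i = (1 - \lambda_i)\,z_{i,l} + \lambda_i\,z_{i,l+1}.
\end{gather*}
Since $\lambda_i = 0$ for $h = l$ and $\lambda_i = 1$ for $h = l+1$, the function $Z_i$ is continuous. Outside the compact set $\{0 \leq S_i \leq \eta'\}$ it satisfies $|\pi(Z_i) - \theta_i| < 1/2$. Let $E_i$ equal 1 on this set and vanish outside $\{-\eta' < S_i < 2\eta'\}$. Then (b) holds. Where $E_i > 0$ we have $3n(h-l) \in (3i-3,3i)$, which gives (c). Replacing $Z_i$ by a smooth function at uniform distance at most $1/6$ yields (a). \qed
\end{proof}

We are now able to prove the main result.

\begin{theorem} \label{thm:main}
There are absolute constants $c_*,C_* > 0$ with the following property. For every $n \geq 2$ there is $M > 0$ such that for all sufficiently large integers $k$ there exists a regular convex cone $K$ with
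\[ \nu_{opt}(K) \geq (M + c_*)k, \qquad \nu_{opt}(K^n) \leq (nM + C_*)k. \]
\end{theorem}

\begin{proof}
Let $f_\zeta$, $R$, $c_1$ be as in Lemma \ref{lem:many}. We shall choose large numbers $T$, $\Lambda$, $A$, $M$ in this order, each depending only on $n$. Let $d = 4k+3$ and write $x = (y,r)$ with $r \in \mathbb R$. Put $\theta(x) = 30\,\chi(x/(\Lambda\sqrt k))$. Let $\mathcal P$ consist of the constraints
\begin{equation} \label{system}
\big( (p,r),\ (b,r),\ c_{\theta(0,r)}(p,b) \big), \qquad |p|,|b| \leq R\sqrt k, \quad 0 \leq r \leq 2\Lambda\sqrt k.
\end{equation}
By \eqref{coercive} there is an absolute constant $C_1 \geq 1$ such that $-C_1k \leq c(f_\zeta,(p,b)) \leq 0$ for all $\zeta$ and all these $p,b$. Let $K$ be the cone associated with $\mathcal P$ in Section \ref{sec:cone}.

Suppose $K$ has a barrier with parameter at most $N + c_1k - 1$, and let $g$ be the function from Lemma \ref{lem:lower}. Each $\theta \in [5,25]$ equals $\theta(0,r)$ for a unique $r \geq 0$, which depends continuously on $\theta$. The functions $g_\theta = g(\cdot,r)$ then contradict Lemma \ref{lem:many}. This proves the lower bound with $c_* = c_1/2$.

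For the upper bound we apply Lemma \ref{lem:schedule} with $n-1$ parameters and $\eta = 1/(nC_1)$. The last factor will lend a part of its degree of homogeneity to whichever factor is switching. For $i < n$ put
\begin{gather*}
\Theta = (\theta(x_1),\dots,\theta(x_{n-1})), \qquad \sigma_i = \frac{s_i - s_n}{T}, \\
\zeta_i = Z_i(\Theta,\sigma_i)\,\chi\Big(\frac{x_i}{3\Lambda\sqrt k}\Big), \qquad I_i = \int_0^{\sigma_i} \big(E_i(\Theta,\sigma) - \bar E_i(\Theta)\big)\,d\sigma,
\end{gather*}
and let $\zeta_n = 0$. Note that $I_i$ is periodic in $\sigma_i$. With $x_i = (y^i,r_i)$ define
\[ f(s,x) = \sum_{i=1}^n \big( f_{\zeta_i}(y^i) + \tfrac12r_i^2 \big) - C_1kT\sum_{i<n} I_i. \]
We check the assumptions of Theorem \ref{thm:transfer}. All estimates are uniform in $k$.

The function $f_\zeta - \frac12|y|^2$ is $O(k)$, its gradient is $O(\sqrt k)$, and its second and third derivatives in $y$ are $O(1)$. The same holds for its derivatives in $\zeta$. The derivatives of order $\beta$ of $\Theta$ and $\zeta_i$ with respect to $x$ are $O((\Lambda\sqrt k)^{-\beta})$. Further, $f - \frac12|x|^2$ is independent of $x_i$ for $|x_i| \geq 6\Lambda\sqrt k$. This gives (i) for large $A$. For fixed $T$ it also shows that $f_{xx}$ and $f_{xxx}$ differ by $O(1/\Lambda)$ from the derivatives taken with $\zeta_i$ and $I_i$ frozen. Hence (ii) holds for large $\Lambda$ and $A$. In the same way
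\[ f_{x_i} = \big(f_{\zeta_i}'(y^i),r_i\big) + O(\sqrt k/\Lambda). \]
By properties (b) and (c), with constants depending only on $n$,
\begin{equation} \label{exchange}
-f_{s_i} \geq C_1kE_i - \frac kn - O\Big(\frac kT\Big) \quad (i < n), \qquad -f_{s_n} \geq -C_1k - O\Big(\frac kT\Big),
\end{equation}
where $E_i = E_i(\Theta,\sigma_i)$.

Let $(\hat p,\hat b,c)$ be one of the constraints \eqref{system}, and set $J_i = \langle f_{x_i} - \hat b, x_i - \hat p \rangle$. By \eqref{coercive} there is an absolute constant $C_2$ such that $J_i \geq 0 \geq c$ if $|x_i - \hat p| \geq C_2\sqrt k$. In the opposite case
\[ J_i \geq c(f_{\zeta_i},(p,b)) - O(k/\Lambda), \]
and for large $\Lambda$ we have $\chi(x_i/(3\Lambda\sqrt k)) = 1$ and $|\theta(x_i) - \theta(0,r)| \leq 1/3$. If moreover $i < n$ and $E_i < 1$, then $\zeta_i$ is admissible for $\theta(0,r)$ by (a), and $J_i \geq c - O(k/\Lambda)$. If $E_i = 1$ or $i = n$, we still have $J_i \geq c - C_1k - O(k/\Lambda)$.

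Adding \eqref{exchange}, we obtain (iii) with $\epsilon_i = 2/n$ for $i < n$ and $\epsilon_n = 2C_1 + 1$, provided that $T$ and $\Lambda$ are large. Theorem \ref{thm:transfer} now gives the upper bound with $C_* = 2C_1 + 4$. \qed
\end{proof}

\begin{corollary} \label{cor:main}
There are an absolute constant $\varepsilon > 0$ and regular convex cones $K$ with arbitrarily large $\nu_{opt}(K)$ such that
\[ \nu_{opt}(K \times K) \leq (2 - \varepsilon)\,\nu_{opt}(K). \]
\end{corollary}

\begin{proof}
Fix $n = 2^l \geq 2$ with $nc_* \geq 2C_*$, and let $K$ be a cone from Theorem \ref{thm:main}. With $K_j = K^{2^j}$ we have
\[ \prod_{j=0}^{l-1} \frac{\nu_{opt}(K_j \times K_j)}{2\nu_{opt}(K_j)} = \frac{\nu_{opt}(K^n)}{n\,\nu_{opt}(K)} \leq \frac{M + c_*/2}{M + c_*} < 1. \]
Since $l$ and $M$ do not depend on $k$, one of the ratios is at most $1 - \varepsilon/2$ with an absolute $\varepsilon > 0$. The cone $K$ is the diagonal section of $K_j$, so $\nu_{opt}(K_j) \geq \nu_{opt}(K) \geq Mk$. Letting $k$ grow completes the proof. \qed
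\end{proof}

Logarithmic homogeneity entered the lower bound only through the inequality $-F'(x)[x] \leq \nu$. This inequality and \eqref{basic} hold for every self-concordant barrier with parameter $\nu$ on a cone, homogeneous or not \cite[Section 2.3]{NesNem94}. Theorem \ref{thm:main} and Corollary \ref{cor:main} therefore remain true if $\nu_{opt}$ is defined by this larger class.

\section{Conclusion}

We have shown that optimal barriers on cones do not always combine to an optimal barrier on their product, and that the loss can be a fixed fraction of an arbitrarily large parameter. On the products in Corollary \ref{cor:main} every barrier which is homogeneous in each factor separately misses the optimum by a constant factor. The non-convexity of the barrier problem thus has an effect of leading order on its optimal value. We do not know whether the ratio $\nu_{opt}(K^n)/(n\,\nu_{opt}(K))$ is bounded below by an absolute positive constant, nor whether additivity can fail for 3-dimensional factors.

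\end{document}
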